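\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\title{Structural breaks against stationarity:\\ a sharp detection boundary at $1/f$ noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how small a shift in the mean can be told from stationary dependence when no decay of the correlations is assumed. The noise is any stationary Gaussian process, or any linear process with square-summable coefficients and innovations of bounded fourth moment, and its variance is at most $\sigma^2$. For a break at an unknown date among $n$ observations, the minimax detection boundary is $\pi\sigma\sqrt{2/\log n}$. Above it the error probabilities tend to zero, and below it no test does asymptotically better than guessing. The least favourable noise is $1/f$ noise, and among Gaussian processes it is the only one. A small break of size $\delta$ has minimax dating error $\exp\{(2\pi^2+o(1))\sigma^2/\delta^2\}$. Four moments are exactly what these constants require: with $p\in(2,4)$ moments, $2\pi^2$ becomes $\pi^2p^2/(4p-8)$. We also find the boundaries for fractional noise and for nonstationary $1/f$ noise, and construct a parameter-free test of nonstationarity that is consistent against every stationary linear process with four moments.
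\end{abstract}
\textbf{Keywords:} Long memory, structural breaks, $1/f$ noise, minimax testing, Hilbert transform, multiplicative chaos.

\section{Introduction}
A trend or a shift in the mean can make a short memory series look like a long memory one, as shown by \cite{BGW} and \cite{DI}. Conversely, a stationary long memory series often appears to contain shifts. Many procedures have been designed to separate the two. Tests are given by \cite{HK}, \cite{BHKS}, \cite{GLP}, \cite{Shao} and \cite{DRT}, among others. Estimation of the break date is studied by \cite{LM}, and \cite{GTZ} obtain minimax rates in a related deconvolution model.

The time series results fix the memory parameter $d<1/2$, or an upper bound on it, and the relevant size of a break is then $n^{d-1/2}$. They are not uniform as $d$ approaches $1/2$, and they do not apply to noise whose correlations decay at no specified rate. At the other extreme, \cite{Ryabko} shows that equality of the laws of two stationary ergodic samples cannot be tested consistently. For arbitrary stationary Gaussian errors, \cite{PP} give conditions under which the size of a regression test can be controlled.

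Recently \cite{OP} placed deterministic trends and integrated processes with $d\ge1/2$ in a single null hypothesis of nonstationarity. They calibrated their test at $d=1/2$, the $1/f$ noise, where the sample variance grows like $\log n$; see also \cite{DK}. Their work raises two questions. How large must a break be to be separated from \emph{all} stationary alternatives at once? And is $1/f$ noise the critical case only within the fractional family, or for stationarity as such?

We answer both questions. Consider the model
\begin{equation}\label{model}
X_t=\mu+\delta\,\one\{t\ge\tau\}+Y_t,\qquad t=1,\ldots,n,
\end{equation}
where $Y$ is a centered stationary Gaussian or linear process of variance at most $\sigma^2$, and the hypotheses
\[
\begin{aligned}
H_0:\quad & |\delta|\ge a,\ \textrm{with $\tau$ unknown}\quad(X_t\textrm{ is nonstationary}),\\
H_1:\quad & \delta=0\quad(X_t\textrm{ is stationary}).
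\end{aligned}
\]
The spectrum of $Y$ is unrestricted. The main result, Theorem~\ref{detect}, shows that with four moments the problem passes from impossible to solvable at
\[
a=\pi\sigma\sqrt{2/\log n},
\]
and it gives the exact constant for fewer moments. To halve the detectable break, one must therefore raise the sample size to the fourth power. Theorem~\ref{unique} shows that a Gaussian noise hides breaks up to this size only if its variance is spread uniformly over the logarithm of the frequency. Thus $1/f$ noise emerges from a problem in which no memory parameter appears. Theorem~\ref{date} gives the minimax error in the break date. Theorem~\ref{frac} shows that restricting $Y$ to Gaussian FARIMA$(0,d,0)$ processes lowers the boundary only by the factor $e^{-1/2}$, and that nonstationary $1/f$ noise has a critical break size that does not depend on $n$. To our knowledge these boundaries are new.

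The proofs use several classical ideas. That conjugate Fourier sums reveal a jump by diverging logarithmically is due to \cite{Lukacs}, and it underlies the edge detectors of \cite{GT}. Our likelihood ratios are discrete versions of the multiplicative chaos of \cite{Kahane}, whose link with random shifts of a Gaussian vector is developed by \cite{Shamov}. A similar threshold occurs in the detection of a path in a tree \citep{ACHZ}. The factorization of a step into two copies of the filter $(1-z)^{-1/2}$ is also used in differential privacy; see \cite{DMPST} and the references there. Large innovations are handled by truncation as in \cite{FN}, applied here at every time scale.

Section~\ref{results} states the results, Section~\ref{testing} constructs the tests, and Section~\ref{proofs} gives the proofs.

\section{Main Results}\label{results}
Fix $\sigma>0$, $p\in(2,4]$ and a constant $K>\E|\mathcal N(0,1)|^p$. Let $\mathcal S_p$ be the class of centered stationary processes $Y$ with $\Var(Y_0)\le\sigma^2$ that are either Gaussian or of the form
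\begin{equation}\label{linear}
Y_t=\sum_{j\in\mathbb Z}b_j\epsilon_{t-j},\qquad \sum_jb_j^2<\infty,
\end{equation}
where the $\epsilon_t$ are i.i.d.\ with $\E\epsilon_0=0$, $\E\epsilon_0^2=1$ and $\E|\epsilon_0|^p\le K$. The break date belongs to
\[
I_n=\{\tau\in\mathbb Z:\ n/10\le\tau\le 9n/10\};
\]
any other fixed trimming proportion gives the same results.

A test $\varphi$ is a function of $X_1,\ldots,X_n$, with $\varphi=1$ when a break is declared and $\varphi=0$ otherwise. For a class $\mathcal C$ of noises, the minimax risk in the model \eqref{model} is
\[
\mathcal R_n(\mathcal C,a)=\inf_\varphi\Big\{\sup_{\delta=0}\PP(\varphi=1)+\sup_{|\delta|\ge a}\PP(\varphi=0)\Big\},
\]
where both suprema also run over $Y\in\mathcal C$, $\mu\in\mathbb R$ and $\tau\in I_n$. Guessing has risk one. Put
\begin{equation}\label{kappa}
\kappa_p=\frac{\pi^2p^2}{4(p-2)},\qquad a_n^*=\sigma\sqrt{\frac{\kappa_p}{\log n}},
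\end{equation}
so that $\kappa_4=2\pi^2$, and $\kappa_p>2\pi^2$ for $p<4$.

\begin{thm}\label{detect}
For every $\eta\in(0,1)$, as $n\to\infty$,
\[
\mathcal R_n\big(\mathcal S_p,(1+\eta)a_n^*\big)\to0\qquad\textrm{and}\qquad
\mathcal R_n\big(\mathcal S_p,(1-\eta)a_n^*\big)\to1.
\]
The second limit still holds when $\mathcal S_p$ is replaced by one suitable causal linear process $Y^{(n)}\in\mathcal S_p$, which is Gaussian if $p=4$.
\end{thm}

By the last statement, the boundary is the same under any higher moment condition, and the same for the Gaussian class alone. It also shows that, in the worst case, knowing the law of the noise does not help. The next theorem identifies the worst case.

\begin{thm}\label{unique}
Let $p=4$, and let $Y^{(n)}$ be centered stationary Gaussian processes with variance $\sigma^2$ and spectral measures $F_n$ on $[-\pi,\pi]$. Assume that
\[
\liminf_{n\to\infty}\mathcal R_n\big(\{Y^{(n)}\},(1-\eta)a_n^*\big)>0\qquad\textrm{for every }\eta\in(0,1).
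\]
Then
\begin{equation}\label{flat}
F_n\big(\{\lambda:|\lambda|\ge n^{-x}\}\big)\to\sigma^2x\qquad\textrm{for every }x\in(0,1).
\end{equation}
\end{thm}

The limit \eqref{flat} is that of a spectral density proportional to $1/|\lambda|$ on $1/n\le|\lambda|\le\pi$.

We turn to the estimation of $\tau$. In white noise, a small break is dated with an error of order $\sigma^2/\delta^2$. Over $\mathcal S_p$, this quantity governs the logarithm of the error.

\begin{thm}\label{date}
Let $a_n\to0$ with $a_n\ge a_n^*$, and put $L_n=\kappa_p\sigma^2/a_n^2$. For every $\eta\in(0,1)$,
\[
\inf_{\hat\tau}\sup\PP\big(|\hat\tau-\tau|>e^{(1+\eta)L_n}\big)\to0\qquad\textrm{and}\qquad
\inf_{\hat\tau}\sup\PP\big(|\hat\tau-\tau|>e^{(1-\eta)L_n}\big)\to1.
\]
The infima are over all estimators, and the suprema over $Y\in\mathcal S_p$, $\mu\in\mathbb R$, $|\delta|\ge a_n$ and $\tau\in I_n$.
\end{thm}

The last theorem concerns the fractional models on the two sides of $d=1/2$. We call $Y$ a \emph{$1/f$ noise with constant $c_f>0$} if its increments form a centered linear process with i.i.d.\ innovations, a finite fourth moment, and a spectral density equivalent to $c_f|\lambda|$ as $\lambda\to0$. This covers the processes with $d=1/2$ of \cite{OP}, by their Proposition~2.1.

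\begin{thm}\label{frac}
Let $p=4$.\\[4pt]
{\bf Part A} Let $\mathcal F$ be the class of Gaussian FARIMA$(0,d,0)$ processes with $-1/2<d<1/2$ and variance $\sigma^2$. For every $\eta\in(0,1)$,
\[
\mathcal R_n\big(\mathcal F,(1+\eta)e^{-1/2}a_n^*\big)\to0\qquad\textrm{and}\qquad
\liminf_{n\to\infty}\mathcal R_n\big(\mathcal F,(1-\eta)e^{-1/2}a_n^*\big)>0.
\]
{\bf Part B} In \eqref{model}, let $Y$ be a $1/f$ noise with constant $c_f$, and put $a_c=2\pi\sqrt{c_f}$.
\begin{enumerate}
\item If $a>a_c$, then $\mathcal R_n(\{Y\},a)\to0$. Moreover there is an estimator such that, for every $\eta>0$, $\PP(|\hat\tau-\tau|>n^\eta)\to0$ uniformly in $|\delta|\ge a$ and $\tau\in I_n$.
\item Let $Y$ be a Gaussian FARIMA process with $d=1/2$, a causal and invertible ARMA part, and $Y_0=0$. Fix $\delta$ with $|\delta|<a_c$, and let $\tau$ be uniform on $I_n$ and independent of $Y$. Then the law of $(X_1,\ldots,X_n)$ is contiguous to its law under $\delta=0$. For any estimator and any $R=o(n)$, we have $\PP(|\hat\tau-\tau|\le R)\to0$.
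\end{enumerate}
\end{thm}

For Gaussian FARIMA$(0,1/2,0)$, the critical size $a_c$ equals $\sqrt{2\pi}$ innovation standard deviations. As $|\delta|$ crosses it, the dating error falls from order $n$ to $n^{o(1)}$.

\begin{remark}
The constant $\kappa_p$ has the following interpretation. An innovation of size $n^{x/2}$ can imitate a break at all time scales below $n^x$, and the sample can contain about $n^{1-xp/2}$ such innovations. At each of them, a $1/f$ noise carrying all the variance imitates the break at the remaining scales with probability about $\exp\{-\delta^2(1-x)^2\log^2n/(2\pi^2\sigma^2)\}$. Balancing the two leads to
\[
\kappa_p=2\pi^2\max_{0\le x<1}\frac{1-xp/2}{(1-x)^2}.
\]
The maximum is attained at $x_p=4/p-1$, which is positive exactly when $p<4$.
\end{remark}

\begin{remark}\label{limits}
Stationarity alone would not be enough. A square wave of period $2n$ with a uniform random phase is stationary, and with probability about $4/5$ it coincides on the sample with a break in $I_n$. The jump also matters. With independent standard normal $\zeta,\zeta'$, the noise $\sigma\zeta\cos(2\pi t/n)+\sigma\zeta'\sin(2\pi t/n)$ belongs to $\mathcal S_p$, and it hides the smooth trend $a_n\cos(2\pi t/n)$ for every $a_n\to0$.
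\end{remark}

\section{Testing Procedure}\label{testing}
The basic statistic is a tapered discrete Hilbert transform,
\begin{equation}\label{H}
H_\ell(u)=\sum_{k=1}^{\ell}\Big(\frac1{k-1/2}-\frac1\ell\Big)\big(X_{u+k-1}-X_{u-k}\big).
\end{equation}
A break at $u$ contributes $\delta(\log\ell+O(1))$ to it. A stationary noise contributes a variance of at most $\pi^2\sigma^2$, whatever its spectrum (Section~\ref{upper}). For Gaussian noise, $\delta=0$ and $\ell=\lfloor n/10\rfloor-1$, this gives the finite sample bound
\[
\PP\Big(\max_{u\in I_n}|H_\ell(u)|>\pi\sigma\sqrt{2\log(2n/\alpha)}\Big)\le\alpha,
\]
and the resulting test attains the boundary in the Gaussian class.

With only $p$ moments, one large innovation can dominate this maximum. We therefore require the break to be visible at every time scale. For an integer $q\ge4$, put
\[
w=\log q,\qquad \ell_j=q^j,\qquad J=\lfloor w^{-1}\log n\rfloor-1,
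\]
so that $\ell_{J+1}\le n<\ell_{J+2}$. Call an integer $u$ a \emph{candidate} if $2\ell_J\le u\le n-2\ell_J$. For $1\le j\le J$ define
\[
u_j=\ell_{j-1}\lfloor u/\ell_{j-1}\rfloor,\qquad U_j(u)=\frac{H_{\ell_j}(u_j)-H_{\ell_{j-1}}(u_j)}{w}.
\]
Each $U_j(u)$ estimates the size of a break at $u$ from the scales between $\ell_{j-1}$ and $\ell_j$. Let
\[
M(u)=\max\Big\{\min_{j\le J}U_j(u),\ \min_{j\le J}\big(-U_j(u)\big)\Big\},\qquad T_n=\max_uM(u),
\]
where $u$ runs over the candidates, and let $\hat\tau$ be the first maximizer. Unless stated otherwise, we take $q=\lceil\exp\{(\log n)^{3/4}\}\rceil$.

\begin{prop}\label{Tn}
The following hold uniformly in $Y\in\mathcal S_p$ and $\mu\in\mathbb R$.
\begin{enumerate}
\item (Stationarity) If $\delta=0$, then $\PP(T_n>(1+\eta)a_n^*)\to0$ for every $\eta>0$.
\item (Structural break) $T_n\ge(1-o(1))|\delta|-o_P(a_n^*)$, uniformly in $\delta$ and $\tau\in I_n$.
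\end{enumerate}
\end{prop}

\paragraph{Implementing the test} The statistic $T_n$ involves neither $p$ nor $\sigma$. In the critical value, $\sigma^2$ can be replaced by the sample variance $s_n^2=n^{-1}\sum_{t\le n}(X_t-\bar X_n)^2$. To include integrated processes in the null hypothesis, as \cite{OP} do, we also check whether the sample variance is still growing. With $m=\lfloor\sqrt n\rfloor$ and $\eta>0$, we reject nonstationarity on
\[
\mathcal A_n=\Big\{T_n<(1+\eta)\,\pi s_n\sqrt{2/\log n}\Big\}\cap\Big\{s_n^2<\tfrac32s_m^2\Big\}.
\]

\begin{prop}\label{student}
\begin{enumerate}
\item Let $Y^{(n)}\in\mathcal S_p$ have variance $\sigma^2$ and autocorrelations $\rho_n$ with $n^{-1}\sum_{0\le k<n}\rho_n(k)^2\to0$. Then its sample variance tends to $\sigma^2$ in probability.
\item Let $Y$ be any fixed process \eqref{linear} with a finite fourth moment and variance $\sigma^2>0$. If $X_t=\mu+Y_t$, then $\PP(\mathcal A_n)\to1$.
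\item Let $Y$ be as in part 2 and $X_t=\mu+a_ng(t/n)+Y_t$. Assume that $g$ is bounded and piecewise continuous, with a jump of size one in $(0,1)$, and that $a_n\ge(1+2\eta)\pi\sigma\sqrt{2/\log n}$. Then $\PP(\mathcal A_n)\to0$.
\item If $X$ is integrated with $1/2\le d<3/2$ in the sense of \cite{OP}, then $\PP(\mathcal A_n)\to0$.
\end{enumerate}
\end{prop}

\begin{remark}
Compared with the test of \cite{OP}, the alternative here needs no memory parameter, while the trends in the null hypothesis must have a jump (see Remark~\ref{limits}). Our results are first order in $\log n$. The choice of $q$ is made for the asymptotic theory, and we have not studied finite sample performance. As an indication of scale, the boundary in Theorem~\ref{frac}, Part A, equals $1.08\sigma$ for $n=500$ and $0.98\sigma$ for $n=2000$.
\end{remark}

\section{Proofs}\label{proofs}
The letters $C$ and $c$ denote positive constants that may depend on $p$, $K$ and fixed parameters such as $\eta$. Over $\mathcal S_p$ they do not depend on the process. We write $\log_+x=\max(\log x,0)$.

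\subsection{Two lemmas for the upper bounds}\label{upper}
In this subsection $Y$ belongs to $\mathcal S_p$ or is a $1/f$ noise; in the latter case $p=4$ and $K$ bounds the fourth moment of the standardized innovations. Let $F$ be the spectral measure of $Y$. In the linear case $dF=|B(\lambda)|^2d\lambda/2\pi$, where $B$ is the transfer function. For a $1/f$ noise, $B$ is the transfer function of the increments divided by $1-e^{-\ii\lambda}$.

Consider a finite sum $\sum_tk_tY_t$ with $\sum_tk_t=0$, and put $\hat k(\lambda)=\sum_tk_te^{\ii t\lambda}$. Its variance is $\int|\hat k|^2dF$. In the linear case it equals $\sum_sc_s\epsilon_s$, where the $c_s$ are the Fourier coefficients of $\hat kB$. Define
\[
v(m)=\int_{-\pi}^\pi\min(1,m^2\lambda^2)\,dF(\lambda).
\]
Then $v(m)\le\sigma^2$ on $\mathcal S_p$, and $v(m)\sim2c_f\log m$ for a $1/f$ noise.

For the sum \eqref{H} we have $|\hat k|=\pi|\Phi_\ell|$, where
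\[
\Phi_\ell(\lambda)=\frac4\pi\sum_{k=1}^\ell\Big(1-\frac{2k-1}{2\ell}\Big)\frac{\sin((2k-1)\lambda/2)}{2k-1}.
\]
We put $\Psi_j=\Phi_{\ell_j}-\Phi_{\ell_{j-1}}$, and write $U_j^Y$ for $U_j$ computed from $Y$.

\begin{lem}\label{kernel}
(i) We have $|\Phi_\ell|\le1$. For $1\le i\le k$ and $|\lambda|\le\pi$,
\begin{equation}\label{Psi}
\sum_{j=i}^k|\Psi_j(\lambda)|\le\min\Big\{1+Cq^{-1/2},\ C\ell_k|\lambda|,\ \frac C{\ell_{i-1}|\lambda|}\Big\}.
\end{equation}
(ii) If the break date $\tau$ is a candidate, then
\[
M(\tau)\ge(1-C/w)|\delta|-\max_{j\le J}|U^Y_j(\tau)|,\qquad \E\max_{j\le J}U_j^Y(\tau)^2\le\frac{Cv(n)}{w^2}.
\]
\end{lem}

\begin{proof}
(i) By symmetry take $0<\lambda\le\pi$, and let $x=\lambda/2$. Then $\Phi_\ell(\lambda)$ is a Fej\'er mean, at $x$, of the Fourier series of ${\rm sign}(\sin x)$. The Fej\'er kernel is a probability density with mass at most $C/(\ell x)$ outside $[-x,x]$. Hence $0\le1-\Phi_\ell(\lambda)\le C/(\ell\lambda)$.

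The partial sums of the series have the form $(2/\pi)\int_0^x\sin(2mt)/\sin t\,dt$. They are nonnegative because $1/\sin t$ decreases on $(0,\pi/2]$. Together with $|\sin t|\le|t|$, this gives $0\le\Phi_\ell(\lambda)\le\ell\lambda$. Summing geometric series yields the last two bounds in \eqref{Psi}.

For the first bound, replace $\Phi_{\ell_j}(\lambda)$ by $0$ when $\ell_j\lambda<q^{-1/2}$, and by $1$ when $\ell_j\lambda\ge q^{1/2}$. The changes sum to at most $Cq^{-1/2}$, and at most one index is not replaced. The new sequence is thus nondecreasing in $[0,1]$, and its total variation is at most one.

(ii) Let $\Delta=\tau-\tau_j$, so that $0\le\Delta<\ell_{j-1}$. For $\ell\in\{\ell_{j-1},\ell_j\}$, the sequence $\one\{t\ge\tau\}$ contributes
\[
\sum_{k=\Delta+1}^\ell\Big(\frac1{k-1/2}-\frac1\ell\Big)=\log\frac\ell{\Delta+1}+O(1)
\]
to $H_\ell(\tau_j)$. Hence $U_j(\tau)=\delta(1+O(1/w))+U_j^Y(\tau)$, uniformly in $j$. By \eqref{Psi},
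\[
\E\sum_{j\le J}U_j^Y(\tau)^2=\frac{\pi^2}{w^2}\int\sum_{j\le J}\Psi_j^2\,dF\le\frac{Cv(n)}{w^2}.\qedhere
\]
\end{proof}

\begin{lem}\label{core}
For every $\eta>0$ there are $c>0$ and $k_0$, depending only on $\eta,p,K$, with the following property. Let $q\ge k_0$ and $k_0\le k\le J$, and let $W$ be a set of candidates contained in an interval of length $\ell_{k+2}$. If $t>0$ satisfies
\begin{equation}\label{tk}
t^2\ge(1+\eta)\,\kappa_p\,\frac{v(\ell_{k+1})}{kw},
\end{equation}
then
\[
\PP\Big(\max_{u\in W}\min_{j\le k}U_j^Y(u)\ge t\Big)\le e^{-ckw}.
\]
The same bound holds for $-Y$.
\end{lem}

\begin{proof}
Put $L=kw$ and $r=\kappa_p/(2\pi^2)$. Rescaling $Y$ and $t$ by the same factor, we may assume that $t^2=(1+\eta)\kappa_p/L$ and $v(\ell_{k+1})\le1$. For $1\le i\le k+1$ let
\[
S_i(u)=w\sum_{j=i}^kU_j^Y(u),\qquad x_i=\frac{i-1}k,\qquad y_i=(1-x_i)Lt,
\]
with $S_{k+1}=0$. If $\min_{j\le k}U_j^Y(u)\ge t$, then $S_i(u)\ge y_i$ for every $i$. The sum $S_i(u)$ depends on $u$ only through $u_i$, which takes at most $2q^{k+3-i}$ values on $W$.

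By \eqref{Psi}, for large $q$ the function $|\hat k|$ associated with $S_i(u)$ is bounded by each of
\[
\pi(1+Cq^{-1/2})\min(1,\ell_{k+1}|\lambda|)\qquad\textrm{and}\qquad
C\min(1,\ell_{k+1}|\lambda|)\min\Big(1,\frac1{\ell_{i-1}|\lambda|}\Big).
\]
The first bound gives $\Var(S_i(u))\le V:=\pi^2(1+Cq^{-1/2})^2$.

\medskip\noindent
{\bf Linear case.} Write $S_i(u)=\sum_sc_{i,s}\epsilon_s$. The second bound and the Cauchy--Schwarz inequality give
\[
\sup_s|c_{i,s}|\le\frac1{2\pi}\int|\hat kB|\,d\lambda\le C\ell_{i-1}^{-1/2}.
\]
Call level $i$ \emph{heavy} at $u$ if $|c_{i,s}\epsilon_s|>1/L$ for some $s$, and \emph{light} otherwise. Level $k+1$ is light. By Markov's inequality, for $i\le k$,
\begin{equation}\label{heavy}
\sum_s\PP\big(|c_{i,s}\epsilon_s|>1/L\big)\le KL^pV\sup_s|c_{i,s}|^{p-2}\le CL^4q^{-(i-1)(p/2-1)}.
\end{equation}

We use Bernstein's inequality in the following form \citep[Section~2.7]{BLM}. If independent variables are bounded above by $1/L$, have nonpositive means, and have second moments summing to at most $V$, then their sum is at least $y>0$ with probability at most $\exp\{-y^2/(2V+y/L)\}$. Apply it to the variables $\min(c_{i,s}\epsilon_s,1/L)$. We have $y_i=O(\sqrt L)$ and $y_i^2=2\pi^2(1+\eta)r(1-x_i)^2L$. So for $k_0$ large and any set $E$ of indices,
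\begin{equation}\label{light}
\PP\Big(\sum_{s\in E}c_{i,s}\epsilon_s\ge y_i-\frac1L,\ \ \sup_{s\in E}|c_{i,s}\epsilon_s|\le\frac1L\Big)\le Ce^{-(1+\eta/2)r(1-x_i)^2L}.
\end{equation}
When $y_i\le1/L$, this holds trivially by the choice of $C$.

Let $P_i$ be the probability that, for some $u\in W$, the smallest light level is $i$ and $S_i(u)\ge y_i$. The probability in the lemma is at most $\sum_{i=1}^{k+1}P_i$. We claim that
\begin{equation}\label{Pi}
P_i\le CL^4q^4\exp\Big\{L\Big[1-\frac{x_ip}2-\Big(1+\frac\eta2\Big)r(1-x_i)^2\Big]\Big\}.
\end{equation}
For $i=1$, this follows from \eqref{light} and a union bound over at most $2q^{k+2}$ values of $u$.

For $i\ge2$, level $i-1$ is heavy, so $|c_{i-1,s}\epsilon_s|>1/L$ for some $s$. Since level $i$ is light, the event in \eqref{light} occurs with $E=\mathbb Z\setminus\{s\}$. That event is independent of $\epsilon_s$. We sum over $s$ using \eqref{heavy} at level $i-1$, and then over the at most $2q^{k+4-i}$ values of $u_{i-1}$. The resulting exponent of $q$ is
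\[
k+4-i-(i-2)(p/2-1)=k(1-x_ip/2)+2+p/2,
\]
which proves \eqref{Pi}.

By \eqref{kappa}, with $x_p=4/p-1$,
\[
r(1-x)^2-(1-xp/2)=r(x-x_p)^2.
\]
The bracket in \eqref{Pi} therefore equals $-r(x_i-x_p)^2-\frac\eta2r(1-x_i)^2$. Since $x_p<1$, it is at most $-2c$ for some $c>0$. As $q^4=e^{4L/k}$ and $k\le L$, we get $\sum_iP_i\le e^{-cL}$ when $k_0$ is large.

\medskip\noindent
{\bf Gaussian case.} Using $S_1$ alone, the probability is at most $2q^{k+2}\exp\{-y_1^2/(2V)\}$. For large $q$, this is bounded by the right side of \eqref{Pi} with $i=1$.
\end{proof}

We record a consequence for the model with a break at $\tau$. Suppose that $q\ge k_0$, that $k_0\le k_1\le J$, and that $t>0$ satisfies \eqref{tk} for all $k\in[k_1,J]$. Then
\begin{equation}\label{far}
\PP\Big(\max_{|u-\tau|\ge2\ell_{k_1}}M(u)\ge t\Big)\le2\sum_{k\ge k_1}e^{-ckw}.
\end{equation}
To see this, split the candidates into the sets $W_k=\{2\ell_k\le|u-\tau|<2\ell_{k+1}\}$ for $k_1\le k<J$, and $W_J=\{|u-\tau|\ge2\ell_J\}$. Each $W_k$ lies in an interval of length $\ell_{k+2}$. For $u\in W_k$ and $j\le k$, all observations entering $U_j(u)$ are on the same side of the break, so $U_j(u)=U_j^Y(u)$. Lemma~\ref{core} now gives \eqref{far}.

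\subsection{A likelihood ratio bound}
Let $(\zeta_t)$ be i.i.d.\ standard normal, and let $(\xi_t)$ be an independent i.i.d.\ Bernoulli sequence with mean $\nu\in(0,1]$. For a square-summable sequence $(g_k)_{k\ge0}$, extended by zero to $k<0$, put
\[
G_u=\sum_{k\ge0}g_k\zeta_{u+k},\qquad Z_u=\frac{\xi_u}\nu\exp\Big\{G_u-\frac{\|g\|^2}2\Big\},\qquad \bar Z_W=\frac1{|W|}\sum_{u\in W}Z_u.
\]
Let $\PP_\tau$ have density $Z_\tau$ with respect to $\PP$, and let $\E_\tau$ be its expectation. Passing from $\PP$ to $\PP_\tau$ adds $g_{t-\tau}$ to each $\zeta_t$ and sets $\xi_\tau=1$. For $\theta\in(0,1)$,
\begin{equation}\label{bias}
\E\bar Z_W^{1+\theta}=\frac1{|W|}\sum_{\tau\in W}\E_\tau\bar Z_W^\theta,\qquad
\E_\tau Z_\tau^\theta=\nu^{-\theta}e^{\theta(1+\theta)\|g\|^2/2}.
\end{equation}

\begin{lem}\label{chaos}
Assume that, for some $N\ge1$ and all integers $m\ge0$,
\begin{equation}\label{gcond}
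\sum_{k\ge m}|g_{k+1}-g_k|\le\frac{C_0}{\sqrt{m+1}},\qquad \sum_{k\ge m}g_k^2\le\gamma^2\log_+\frac N{m+1}+C_0.
\end{equation}
Let $\theta\in(0,1)$ satisfy $\beta:=(1+\theta)\gamma^2/2<1$. Then for all $R\ge1$,
\[
\E_\tau\Big(\sum_{0<|u-\tau|\le R}Z_u\Big)^\theta\le C\big(R+R^{1-\beta}N^\beta\big)^\theta,
\]
where $C$ depends only on $C_0,\gamma,\theta$.
\end{lem}

\begin{proof}
The first condition implies $|g_k|\le C_0(k+1)^{-1/2}$. For $m=2,4,8,\ldots$, let $S$ be the sum of $Z_u$ over $m/4<|u-\tau|\le m/2$, and put
\[
G=\sum_{k\ge m}g_k\zeta_{\tau+k},\qquad V=\Var(G).
\]
For such a $u$, write $\Delta=\tau-u$. By \eqref{gcond},
\[
|\Cov(G_u,G)-V|\le\sup_{k\ge m}|g_k|\sum_{k\ge m}|g_{k+\Delta}-g_k|\le\frac C{\sqrt m}\cdot\frac{|\Delta|}{\sqrt m}\le C.
\]
Also
\[
|\Cov(G_u,G_\tau-G)|\le\sum_{k<m}|g_kg_{k+\Delta}|\le C,
\]
because in each nonzero product one index exceeds $m/4$ and both are below $2m$.

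Under $\PP_\tau$, the family $(Z_u)_{u\ne\tau}$ has the law that $(Z_ue^{\Cov(G_u,G_\tau)})_{u\ne\tau}$ has under $\PP$. Hence $\E_\tau S^\theta\le Ce^{\theta V}\E S^\theta$. Next,
\[
\E\big[Z_ue^{-(1-\theta)G}\big]=\exp\big\{-(1-\theta)\Cov(G_u,G)+(1-\theta)^2V/2\big\},
\]
so H\"older's inequality gives
\[
\E S^\theta\le\big(\E[Se^{-(1-\theta)G}]\big)^\theta\big(\E e^{\theta G}\big)^{1-\theta}\le Cm^\theta e^{-\theta(1-\theta)V/2}.
\]
Combining these bounds with \eqref{gcond},
\[
\E_\tau S^\theta\le Cm^\theta e^{\theta(1+\theta)V/2}\le Cm^\theta\max(1,N/m)^{\beta\theta}.
\]
The function $x\mapsto x^\theta$ is subadditive. Summing over the powers of two $m<4R$ proves the lemma.
\end{proof}

\subsection{The least favourable noise}
We first choose a perturbation of the innovations that cannot be detected when its position is unknown. We then choose the filter so that it turns this perturbation into a step.

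\begin{prop}\label{hide}
Let $\eta\in(0,1)$, let $D\to\infty$ through integers, and let $\delta=\delta_D>0$ satisfy
\[
\delta^2\log D\le(1-\eta)\kappa_p\sigma^2.
\]
For large $D$ there are a causal linear process $Y\in\mathcal S_p$, Gaussian if $p=4$, and a deterministic sequence $(m_t)$ vanishing for $t\le0$, with the following property. Fix $c>0$. Let $\tau_*$ be an integer, let $W\subset[\tau_*-D,\tau_*]$ be an interval of at least $cD$ integers, and let $\tau$ be uniform on $W$ and independent of $Y$. Then the total variation distance between the laws of
\[
\big(Y_t+\delta\one\{t\ge\tau\}\big)_{t\in\mathbb Z}\qquad\textrm{and}\qquad\big(Y_t+m_{t-\tau_*}\big)_{t\in\mathbb Z}
\]
tends to zero, uniformly in $\tau_*$ and $W$.
\end{prop}

\begin{proof}
{\bf Step 1: construction.} Let $x=4/p-1\in[0,1)$. Then
\begin{equation}\label{ident}
1-\frac{xp}2=\frac p4(1-x),\qquad \frac{\kappa_p(1-x)}{\pi^2}=\frac p2.
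\end{equation}
Choose $\gamma>0$ with $(1-\eta)p/2<\gamma^2<p/2$, and then $\theta\in(0,1)$ with $\beta=(1+\theta)\gamma^2/2<p/4$. Put
\[
N=\frac D{\sqrt{\log D}},\qquad\rho=1-\frac1N,\qquad\rho_1=1-\frac1D,\qquad\ell=\lceil D^x\rceil-1.
\]
Let $\psi_k$ be the Taylor coefficients of $\sqrt\pi(1-z)^{-1/2}$. They decrease, and $k^{-1/2}\sim\psi_k\le k^{-1/2}$ for $k\ge1$. Define
\[
g_k=\gamma\psi_k\rho^k\one\{k\ge\ell\},\qquad A=2\gamma\sum_{k<\ell}\psi_k,\qquad Q(z)=A+\sum_{k\ge0}g_kz^k.
\]
The sequence $g$ satisfies \eqref{gcond} with $C_0$ independent of $D$. Moreover
\begin{equation}\label{gnorm}
\|g\|^2\le\gamma^2(1-x)\log D+C,\qquad Q(1)\le C\sqrt N.
\end{equation}
If $p=4$, then $\ell=0$ and $A=0$, and we take $\nu=1$. If $p<4$, then $A$ is of order $D^{x/2}$, and we take $\nu=A^{-p}/\log D$.

For $|z|\le1$ write
\[
Q(z)=\gamma\sqrt\pi(1-\rho z)^{-1/2}+\Big(A-\gamma\sum_{k<\ell}\psi_k\rho^kz^k\Big).
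\]
The first term has argument in $[-\pi/4,\pi/4]$. The second lies in the disc with centre $A$ and radius $A/2$, so it is zero or has argument in $[-\pi/6,\pi/6]$. The angle between the two terms is acute, and therefore
\begin{equation}\label{Qlow}
|Q(z)|\ge\max\big\{\gamma\sqrt\pi\,|1-\rho z|^{-1/2},\ A/2\big\}.
\end{equation}
We can thus define a filter with exponentially decaying coefficients, and a process, by
\[
b(z)=\sum_{j\ge0}b_jz^j=\frac\delta{(1-\rho_1z)Q(z)},\qquad Y_t=\sum_{j\ge0}b_j\epsilon'_{t-j},\qquad\epsilon_t'=\zeta_t+A(\xi_t-\nu).
\]

\noindent{\bf Step 2: $Y$ belongs to $\mathcal S_p$.} The choice of $\nu$ gives $\E|\epsilon_0'-\zeta_0|^p\to0$. Hence $\Var(\epsilon'_0)\to1$, and the standardized innovations satisfy the moment bound for large $D$.

We bound $\sum_jb_j^2$ by Parseval's identity, with $z=e^{\ii\lambda}$. On $|\lambda|\le\pi D^{-x}$, we use the first bound in \eqref{Qlow} and $|1-\rho z|\le|1-\rho_1z|+1/N$. This range contributes at most
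\[
\frac{\delta^2}{\pi\gamma^2}\cdot\frac1{2\pi}\int_{|\lambda|\le\pi D^{-x}}\Big(\frac1{|1-\rho_1z|}+\frac1{N|1-\rho_1z|^2}\Big)d\lambda
\le\frac{\delta^2}{\pi\gamma^2}\Big(\frac{1-x}\pi\log D+C+\frac DN\Big).
\]
The remaining range is empty if $p=4$. If $p<4$, the second bound in \eqref{Qlow} shows that it contributes at most $C\delta^2D^x/A^2\le C\delta^2$. By \eqref{ident}, for large $D$,
\[
\Var(Y_0)\le(1+o(1))\frac{\delta^2(1-x)\log D}{\pi^2\gamma^2}\le(1+o(1))\frac{(1-\eta)p}{2\gamma^2}\,\sigma^2<\sigma^2.
\]

\noindent{\bf Step 3: the break as a shift of the innovations.} Let
\[
h(z)=\sum_{k\ge1}h_kz^k=\frac{zQ(z)}{D(1-z)},
\]
with $h_k=0$ for $k\le0$. Then $b(z)\big(Q(z)+h(z)\big)=\delta/(1-z)$. So adding $\delta\one\{t\ge\tau\}$ to $Y_t$ is the same as adding
\[
A\one\{t=\tau\}+g_{t-\tau}+h_{t-\tau}
\]
to $\epsilon'_t$ for every $t$.

The sequence $h_k$ increases from $0$ to $Q(1)/D$. By \eqref{gnorm}, for $\tau\in W$,
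\[
\sum_t(h_{t-\tau}-h_{t-\tau_*})^2\le|\tau-\tau_*|\frac{Q(1)^2}{D^2}\le\frac{CN}D\to0.
\]
Since the $\zeta_t$ are standard normal, replacing $h_{t-\tau}$ by $h_{t-\tau_*}$ changes the law by $o(1)$ in total variation. If $p<4$, adding $A$ to $\epsilon'_\tau$ is the same as setting $\xi_\tau=1$, except on an event of probability $\nu\to0$. If $p=4$, neither operation has any effect.

Let $(m_t)$ be the coefficients of $b(z)h(z)$, which vanish for $t\le0$. We have shown that the law of $(Y_t+\delta\one\{t\ge\tau\})$ is within $o(1)$ of the law of $(Y_t+m_{t-\tau_*})$ under $\PP_\tau$, uniformly in $\tau\in W$. It remains to prove that $\E|\bar Z_W-1|\to0$.

\medskip\noindent{\bf Step 4: the likelihood ratio tends to one.} Let $R=\sqrt{ND}$, so that $N/R\to0$ and $R/D\to0$. For $\tau\in W$, split $\bar Z_W$ into three parts and bound the $\theta$-th moment of each under $\PP_\tau$.

By \eqref{bias}, \eqref{gnorm} and \eqref{ident}, the term $u=\tau$ gives at most
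\[
C\big(D^{-(1-xp/2)+\beta(1-x)}\log D\big)^\theta=C\big(D^{-(p/4-\beta)(1-x)}\log D\big)^\theta\to0.
\]
By Lemma~\ref{chaos}, the terms with $0<|u-\tau|\le R$ give at most $C(R/D)^\theta\to0$. For $|u-\tau|>R$,
\[
\Cov(G_u,G_\tau)\le Q(1)\sup_{k>R}g_k\le C\sqrt{N/R}\to0.
\]
Since $\E_\tau Z_u=e^{\Cov(G_u,G_\tau)}$, Jensen's inequality shows that these terms give at most $1+o(1)$.

By subadditivity and \eqref{bias}, $\E\bar Z_W^{1+\theta}\le1+o(1)$. We also have $\E\bar Z_W=1$ and, for some $c_\theta>0$,
\[
y^{1+\theta}-1-(1+\theta)(y-1)\ge c_\theta\min\{|y-1|,(y-1)^2\},\qquad y\ge0.
\]
Taking expectations at $y=\bar Z_W$ gives $\E|\bar Z_W-1|\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{Tn} and Theorem \ref{detect}}
\begin{proof}
We have $q\to\infty$, $J\to\infty$ and $Jw\sim\log n$, and every $\tau\in I_n$ is a candidate for large $n$. Part 1 of the proposition is Lemma~\ref{core} with $k=J$ and $W$ the set of all candidates. Part 2 is Lemma~\ref{kernel}(ii), since $\sigma/w=o(a_n^*)$.

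The test $\one\{T_n>(1+\eta/2)a_n^*\}$ therefore gives the first limit in the theorem. For the second, apply Proposition~\ref{hide} with $\delta=(1-\eta)a_n^*$, $D=\tau_*=n$ and $W=I_n$. Here $m_{t-\tau_*}=0$ for $t\le n$. So a mixture of laws from $H_0$ is within $o(1)$ in total variation of a law from $H_1$, and every test has risk at least $1-o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{unique}}
\begin{proof}
Let $\Pi_n$ be the image of $F_n/\sigma^2$ under the map $\lambda\mapsto\log(1/|\lambda|)/\log n$, with values outside $[0,1]$ moved to the nearest endpoint. It suffices to show that $\Pi_n$ converges weakly to the uniform law. Suppose that along a subsequence it converges to another law $\Pi$. Then there are $0<x<y<1$ with $\Pi([x,y])<y-x$.

For a small $\omega>0$, put
\[
S(u)=w\sum_{j=1}^J\big(1+\omega\one\{xJ<j\le yJ\}\big)U_j(u).
\]
By the definition of $T_n$,
\[
\max_u|S(u)|\ge\big(1+\omega(y-x)+o(1)\big)\,T_n\log n.
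\]
By \eqref{Psi}, the sum of $|\Psi_j(\lambda)|$ over $xJ<j\le yJ$ is at most $C/q$ unless $q^{-yJ-1}\le|\lambda|\le q^{2-xJ}$. These frequencies are mapped into $[x-o(1),y+o(1)]$. So when $\delta=0$, along the subsequence,
\[
\Var(S(u))\le\pi^2\sigma^2\big(1+(2\omega+\omega^2)\Pi([x,y])+o(1)\big).
\]
A Gaussian union bound over at most $n$ candidates gives $T_n\le(\chi+o_P(1))a_n^*$, where
\[
\chi=\frac{\sqrt{1+(2\omega+\omega^2)\Pi([x,y])}}{1+\omega(y-x)}.
\]
For small $\omega$ we have $\chi<1$. Take $\eta>0$ with $\chi<1-2\eta$. By Proposition~\ref{Tn}, part 2, the test $\one\{T_n>(1-2\eta)a_n^*\}$ has vanishing risk along the subsequence for breaks of size at least $(1-\eta)a_n^*$. This contradicts the assumption.
\end{proof}

\subsection{Proof of Theorem \ref{date}}
\begin{proof}
{\bf Upper bound.} We may assume $(1+\eta)L_n<\log n$, since otherwise any estimator with values in $[1,n]$ will do. Take $q=\lceil\exp(L_n^{3/4})\rceil$. Then $w\to\infty$, $w=o(L_n)$ and $\sigma/w=o(a_n)$. Let $k_1=\lceil(1+\eta/2)L_n/w\rceil$, so that $k_1\to\infty$ and $k_1\le J$ for large $n$.

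Choose $\eta'\in(0,1)$ with $(1-\eta')^2(1+\eta/2)\ge1+\eta'$, and put $t=(1-\eta')a_n$. Then \eqref{tk} holds with $\eta'$ in place of $\eta$, for all $k\ge k_1$. By Lemma~\ref{kernel}(ii), $M(\tau)>t$ with probability tending to one. By \eqref{far}, with probability tending to one no candidate at distance $2\ell_{k_1}$ or more from $\tau$ reaches $t$. Both statements are uniform, and on their intersection
\[
|\hat\tau-\tau|<2\ell_{k_1}\le e^{(1+\eta)L_n}
\]
for large $n$.

\medskip\noindent{\bf Lower bound.} Apply Proposition~\ref{hide}, with $\eta/3$ in place of $\eta$, to $\delta=a_n$, $D=\lceil e^{(1-\eta/2)L_n}\rceil$ and $\tau_*=\max I_n$. Since $L_n\le\log n$, the integers of $[\tau_*-D,\tau_*]$ belong to $I_n$ for large $n$.

Fix an integer $k$. Choose intervals $W_1,\ldots,W_k$ in this range, each of $\lfloor D/(2k)\rfloor$ integers, separated by gaps of the same length. Let $R=e^{(1-\eta)L_n}$, which is $o(D)$. For any estimator, the events $\{{\rm dist}(\hat\tau,W_i)\le R\}$ are disjoint for large $n$. One of them thus has probability at most $1/k$ under the law of $(Y_t+m_{t-\tau_*})$. When $\tau$ is uniform on the corresponding $W_i$, Proposition~\ref{hide} gives
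\[
\PP(|\hat\tau-\tau|\le R)\le1/k+o(1),
\]
where the $o(1)$ does not depend on the estimator. Since $k$ is arbitrary, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{frac}}
\begin{proof}
Both lower bounds use the following consequence of Lemma~\ref{chaos}. Let $\nu=1$, and let $g$ satisfy \eqref{gcond} with $N=n$ and fixed constants $C_0$ and $\gamma^2<2$. Choose $\theta$ with $\beta<1$. The lemma and \eqref{bias} give
\begin{equation}\label{local}
\E_\tau\Big(\frac1{|I_n|}\sum_{|u-\tau|\le R}Z_u\Big)^\theta\le C\Big(\frac Rn\Big)^{(1-\beta)\theta},\qquad1\le R\le n.
\end{equation}
In particular $\E\bar Z_{I_n}^{1+\theta}\le C$. By H\"older's inequality, for every event $E$,
\begin{equation}\label{contig}
\frac1{|I_n|}\sum_{\tau\in I_n}\PP_\tau(E)\le C\,\PP(E)^{\theta/(1+\theta)}.
\end{equation}

\medskip\noindent{\bf Proof of Part A.} The innovation variance of the member of $\mathcal F$ with parameter $d$ is
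\[
\sigma_d^2=\sigma^2\frac{\Gamma(1-d)^2}{\Gamma(1-2d)}=\pi\sigma^2(1-2d)\big(1+O(1-2d)\big),
\]
and its spectral density is $\sigma_d^2|2\sin(\lambda/2)|^{-2d}/(2\pi)$.

For the upper bound we use only the largest scales. Fix a small $\omega>0$, let $i=\lfloor(1-\omega)J\rfloor$, and put $S(u)=w\sum_{j=i+1}^JU_j(u)$. Then
\[
\max_u|S(u)|\ge(\omega+o(1))\,T_n\log n,
\]
and the maximum involves at most $n^{\omega+o(1)}$ distinct variables. By \eqref{Psi}, $\sum_{j=i+1}^J|\Psi_j|\le C/q$ outside the set
\[
\Lambda=\{1/n\le|\lambda|\le q/\ell_i\},
\]
where $q/\ell_i=n^{-(1-\omega_n)}$ with $\omega_n\to\omega$. Put $y=(1-2d)\log n$. Integrating the spectral density gives, uniformly in $d$,
\[
F(\Lambda)\le\sigma^2\Big(1+o(1)+\frac{Cy}{\log n}\Big)\big(e^{-(1-\omega_n)y}-e^{-y}\big)\le\frac{\sigma^2\omega}{e(1-\omega)}+o(1).
\]
The last step uses $e^{-(1-\omega_n)y}-e^{-y}\le\omega_nye^{-(1-\omega_n)y}$. When $\delta=0$ we have $\Var(S(u))\le\pi^2F(\Lambda)+o(1)$, and a Gaussian union bound yields
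\[
T_n\le\big((e(1-\omega))^{-1/2}+o_P(1)\big)a_n^*
\]
uniformly over $\mathcal F$. Since $\omega$ is arbitrary, Proposition~\ref{Tn}, part 2, shows that the test $\one\{T_n>(1+\eta/2)e^{-1/2}a_n^*\}$ has vanishing risk.

For the lower bound, take $1-2d=1/\log n$ and $\delta=(1-\eta)e^{-1/2}a_n^*$. Let $g_0,\ldots,g_{n-1}$ be the first Taylor coefficients of $(\delta/\sigma_d)(1-z)^{d-1}$, and let $g_k=0$ for $k\ge n$. Adding $g_{t-\tau}$ to the standardized innovations adds $\delta\one\{t\ge\tau\}$ to $Y_t$ for all $t\le n$. The sequence $g$ is nonincreasing and $g_0$ is bounded. Since $\Gamma(k+1-d)/k!\le k^{-d}$, for $1\le k<n$ we have
\[
kg_k^2\le\frac{\delta^2n^{1-2d}}{\sigma_d^2\,\Gamma(1-d)^2}\to2(1-\eta)^2.
\]
Thus \eqref{gcond} holds with some $\gamma^2<2$, and \eqref{contig} keeps the risk away from zero.

\medskip\noindent{\bf Proof of Part B.}
\begin{enumerate}
\item Let $t=(a+a_c)/2$. Uniformly in $k\ge1$,
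\[
\kappa_4\frac{v(\ell_{k+1})}{kw}=(1+o(1))\frac{k+1}k\,a_c^2.
\]
So there are a small $\eta'>0$ and a fixed $k_1\ge k_0$ such that \eqref{tk} holds with $\eta'$, for all $k\ge k_1$ and large $n$. If $\delta=0$, Lemma~\ref{core} with $k=J$ gives $\PP(T_n\ge t)\to0$. If $|\delta|\ge a$, Lemma~\ref{kernel}(ii) gives $\PP(M(\tau)>t)\to1$, because $v(n)/w^2\to0$. Finally, \eqref{far} gives $|\hat\tau-\tau|<2q^{k_1}=n^{o(1)}$ with probability tending to one.

\item The increments of $Y$ are obtained from $(\zeta_t)$ by a filter $(1-z)^{1/2}\phi(z)$, where $\phi$ is analytic and nonzero on the closed unit disc, and $c_f=\phi(1)^2/(2\pi)$. Let $g_0,\ldots,g_{n-1}$ be the first Taylor coefficients of $\delta(1-z)^{-1/2}/\phi(z)$, and let $g_k=0$ for $k\ge n$. Under $\PP_\tau$, the sample has a break of size $\delta$ at $\tau$. Since the coefficients of $1/\phi$ decay exponentially,
\[
g_k=\frac\delta{\phi(1)\sqrt{\pi k}}+O(k^{-3/2}),\qquad1\le k<n.
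\]
Hence \eqref{gcond} holds with $\gamma^2=2\delta^2/a_c^2<2$, and \eqref{contig} proves contiguity.

For the last claim we may take $R$ to be a positive integer. Cut $I_n$ into consecutive blocks $W$ of length $R$, the last possibly shorter, and put $Z(W)=|I_n|^{-1}\sum_{u\in W}Z_u$. The dates within $R$ of $\hat\tau$ meet at most three blocks. So the probability of success is
\[
\E\Big[\frac1{|I_n|}\sum_{\tau\in I_n}Z_\tau\one\{|\hat\tau-\tau|\le R\}\Big]\le3\,\E\max_WZ(W)\le3\Big(\sum_W\E Z(W)^{1+\theta}\Big)^{1/(1+\theta)}.
\]
The last sum equals $|I_n|^{-1}\sum_W\sum_{\tau\in W}\E_\tau Z(W)^\theta$, which tends to zero by \eqref{local}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Proposition \ref{student}}
\begin{proof}
{\bf Part 1.} Take $\sigma=1$ and put $e_n=n^{-2}\sum_{s,t=1}^n\rho_n(s-t)^2$, which tends to zero. The sample mean has second moment at most $\sqrt{e_n}$. In the Gaussian case, $n^{-1}\sum_tY_t^2$ has mean one and variance $2e_n$. In the linear case,
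\[
\frac1n\sum_{t=1}^nY_t^2=\sum_{r,s}A_{rs}\epsilon_r\epsilon_s,\qquad A_{rs}=\frac1n\sum_{t=1}^nb_{t-r}b_{t-s},
\]
with $\sum_{r,s}A_{rs}^2=e_n$, $\sum_sA_{ss}=1$ and $0\le A_{ss}\le1/n$. The off-diagonal part is centered and has variance at most $2e_n$. For the diagonal part, the inequality of \cite{vBE} with exponent $p/2\in(1,2]$ gives
\[
\E\Big|\sum_sA_{ss}(\epsilon_s^2-1)\Big|^{p/2}\le2\,\E|\epsilon_0^2-1|^{p/2}\sum_sA_{ss}^{p/2}\le Cn^{1-p/2}\to0.
\]

\noindent{\bf Part 2.} We have $Y\in\mathcal S_4$ for $K$ large, and its autocorrelations tend to zero. By part 1, both $s_n^2$ and $s_m^2$ tend to $\sigma^2$ in probability. Proposition~\ref{Tn}, part 1, completes the proof.

\medskip\noindent{\bf Part 3.} Let the jump be at $x_0$, and put $\tau=\lceil nx_0\rceil$. The weights of the differences in $H_{\ell_j}-H_{\ell_{j-1}}$ lie in $[0,1]$ and sum to $w+O(1)$. Within distance $2\ell_J=o(n)$ of $\tau$, and apart from at most one date, $g(t/n)$ differs from a step of size one by $o(1)$. The proof of Lemma~\ref{kernel}(ii) then gives $T_n\ge(1-o_P(1))a_n$. We also have $s_n\le\sigma+o_P(1)+Ca_n$. Since $a\mapsto a/(\sigma+Ca)$ is increasing,
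\[
\frac{T_n}{s_n}\ge(1+2\eta-o_P(1))\,\pi\sqrt{2/\log n}.
\]

\noindent{\bf Part 4.} For $d=1/2$, Theorem~2.2 of \cite{OP} states that $s_n^2/\log n$ converges in $L^2$ to a positive constant. Hence $s_n^2/s_m^2\to2$ in probability.

For $d>1/2$, Bessel's inequality gives
\[
s_n^2\ge\Big|\frac1n\sum_{t=1}^nX_te^{2\pi\ii t/n}\Big|^2.
\]
By their Theorem~2.1, the right side divided by $n^{2d-1}$ converges in law to the squared norm of a nondegenerate Gaussian vector. On the other hand, $\E s_m^2\le\max_{k\le m}\E(X_k-X_0)^2=O(m^{2d-1})$. Hence $s_n^2/s_m^2\to\infty$ in probability.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Arias-Castro et~al.(2008)]{ACHZ} Arias-Castro, E., Cand\`es, E.~J., Helgason, H., and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. {\em Ann. Statist.}, 36:1726--1757.
\bibitem[Berkes et~al.(2006)]{BHKS} Berkes, I., Horv\'ath, L., Kokoszka, P., and Shao, Q.-M. (2006). On discriminating between long-range dependence and changes in mean. {\em Ann. Statist.}, 34:1140--1165.
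\bibitem[Bhattacharya et~al.(1983)]{BGW} Bhattacharya, R.~N., Gupta, V.~K., and Waymire, E. (1983). The Hurst effect under trends. {\em J. Appl. Probab.}, 20:649--662.
\bibitem[Boucheron et~al.(2013)]{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.
\bibitem[Dehling et~al.(2013)]{DRT} Dehling, H., Rooch, A., and Taqqu, M.~S. (2013). Non-parametric change-point tests for long-range dependent data. {\em Scand. J. Stat.}, 40:153--173.
\bibitem[Diebold and Inoue(2001)]{DI} Diebold, F.~X. and Inoue, A. (2001). Long memory and regime switching. {\em J. Econometrics}, 105:131--159.
\bibitem[Duffy and Kasparis(2021)]{DK} Duffy, J.~A. and Kasparis, I. (2021). Estimation and inference in the presence of fractional $d=1/2$ and weakly nonstationary processes. {\em Ann. Statist.}, 49:1195--1217.
\bibitem[Dvijotham et~al.(2024)]{DMPST} Dvijotham, K., McMahan, H.~B., Pillutla, K., Steinke, T., and Thakurta, A. (2024). Efficient and near-optimal noise generation for streaming differential privacy. arXiv:2404.16706.
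\bibitem[Fuk and Nagaev(1971)]{FN} Fuk, D.~Kh. and Nagaev, S.~V. (1971). Probability inequalities for sums of independent random variables. {\em Theory Probab. Appl.}, 16:643--660.
\bibitem[Gelb and Tadmor(1999)]{GT} Gelb, A. and Tadmor, E. (1999). Detection of edges in spectral data. {\em Appl. Comput. Harmon. Anal.}, 7:101--135.
\bibitem[Giraitis et~al.(2006)]{GLP} Giraitis, L., Leipus, R., and Philippe, A. (2006). A test for stationarity versus trends and unit roots for a wide class of dependent errors. {\em Econometric Theory}, 22:989--1029.
\bibitem[Goldenshluger et~al.(2006)]{GTZ} Goldenshluger, A., Tsybakov, A., and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. {\em Ann. Statist.}, 34:350--372.
\bibitem[Horv\'ath and Kokoszka(1997)]{HK} Horv\'ath, L. and Kokoszka, P. (1997). The effect of long-range dependence on change-point estimators. {\em J. Statist. Plann. Inference}, 64:57--81.
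\bibitem[Kahane(1985)]{Kahane} Kahane, J.-P. (1985). Sur le chaos multiplicatif. {\em Ann. Sci. Math. Qu\'ebec}, 9:105--150.
\bibitem[Lavielle and Moulines(2000)]{LM} Lavielle, M. and Moulines, E. (2000). Least-squares estimation of an unknown number of shifts in a time series. {\em J. Time Ser. Anal.}, 21:33--59.
\bibitem[Luk\'acs(1920)]{Lukacs} Luk\'acs, F. (1920). \"Uber die Bestimmung des Sprunges einer Funktion aus ihrer Fourierreihe. {\em J. Reine Angew. Math.}, 150:107--112.
\bibitem[Ould Haye and Philippe(2026)]{OP} Ould Haye, M. and Philippe, A. (2026). From nonstationarity to stationarity via $1/f$ noise: discrete Fourier transforms and sample mean asymptotics for testing. arXiv:2605.28339.
\bibitem[P\"otscher and Preinerstorfer(2018)]{PP} P\"otscher, B.~M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. {\em J. Econometrics}, 207:406--431.
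\bibitem[Ryabko(2010)]{Ryabko} Ryabko, D. (2010). Discrimination between B-processes is impossible. {\em J. Theoret. Probab.}, 23:565--575.
\bibitem[Shamov(2016)]{Shamov} Shamov, A. (2016). On Gaussian multiplicative chaos. {\em J. Funct. Anal.}, 270:3224--3261.
\bibitem[Shao(2011)]{Shao} Shao, X. (2011). A simple test of changes in mean in the possible presence of long-range dependence. {\em J. Time Ser. Anal.}, 32:598--606.
\bibitem[von Bahr and Esseen(1965)]{vBE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\em Ann. Math. Statist.}, 36:299--303.
\end{thebibliography}
\end{document}
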